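# Optimal Measurement Feedback for Capturing a Single Photon with Bounded Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a qubit, encoded in the vacuum and a single photon wavepacket, can be stored in one pass when the scattered light is monitored and the record is fed back. The memory is finite dimensional, with scattering operator $S=I$ and coupling operator satisfying $\|L\|^2\le\kappa$. The detectors are ideal adaptive homodyne detectors and photon counters, and feedback is instantaneous. For every continuous wavepacket we determine the optimal storage fidelity over all such memories, detectors and feedback laws. It is attained by one qubit and one counter. We also determine the optimum when counters are excluded. For an exponentially decaying photon of linewidth $\gamma\ll\kappa$, the least error is of order $\gamma/\kappa$ without counters and of order $(\gamma/\kappa)^2$ with them. For this wavepacket and a two-level atom, it is optimal to start in the excited state and wait for a click.

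## I. Introduction

A node of a quantum network must transfer the state of a travelling photon into a stationary memory [3]. A two-level system with tunable coupling can do this perfectly for any wavepacket $\xi$, but the required coupling diverges at the start of the pulse [4]. When the coupling rate is at most $\kappa$, part of the pulse is reflected. The best open-loop schedule for a passive absorber is known [5], [6], [7]. For an exponentially decaying photon of linewidth $\gamma\ll\kappa$ it loses a fraction of about $(2\ln2-1)\gamma/\kappa$. Wong and Jiang [7] remove this loss by delaying the reflection and sending it into a second port.

Gough, James and Nurdin [1] derived the quantum filter for a system driven by a single photon, and mentioned memories and control among its uses. Counting measurements were added in [2]. Their filter describes exactly what the reflected light reveals. This suggests a question that we have not found treated: *how much can the single photon filter help in catching the photon?*

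We answer it for finite dimensional memories with $S=I$ and $\|L\|^2\le\kappa$, one pass of a continuous wavepacket, ideal homodyne and counting detectors, and instantaneous feedback. The optimal entanglement fidelity is $(1+\mathcal C)/2$, where

$$
\mathcal C=\max_{|\omega|=1}\ \mathbb E\left|\int\omega(t)\,\xi(t)\,\frac{dN(t)-\kappa\,dt}{\sqrt\kappa}\right| .
$$

Here $N$ is a Poisson process of rate $\kappa$, and $\omega$ is a predictable phase whose optimal value we give explicitly. The resulting infidelity is at most $(\sup|\xi|^2/\kappa)^2/24$. With homodyne detectors alone, the best value of $\mathcal C$ is the amplitude captured by a passive absorber of maximal rate $4\kappa$. For the exponential wavepacket, homodyne feedback therefore improves only the constant in the error, while counting improves its order.

Several ingredients come from earlier work. Correction of a channel by measuring its environment is due to Gregoratti and Werner [8]. Mean concurrence along trajectories was studied in [9], and dynamic programming was used to prove optimality of entangling feedback in [10]. Martin and Whaley [11] entangle two excited atoms by acting after the first click, and our strategy for the atom is close in spirit. Our homodyne strategy keeps the state unbiased with respect to the measured observable, as in [12]. Our counting strategy is an analogue of Wiseman's adaptive phase measurement [13]. The main new step is an inequality, (16) below, which covers all these detectors and all memory dimensions at once.

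Section II sets up the control problem, and Section III reduces the filter to one scalar equation. Section IV treats homodyne detection, and Section V solves the general problem. Section VI treats the two-level atom. A regularity argument is given in the Appendix.

*Notation:* A star denotes the adjoint or complex conjugate, and inner products are linear in the second argument. We write $\sigma_-=|0\rangle\langle1|$, $\sigma_x=\sigma_-+\sigma_-^*$ and $y_+=\max(y,0)$. Integrands are evaluated at left limits. From now on the unit of time is $1/\kappa$.

## II. Problem Formulation

The input field is in the state $c_0|\mathrm{vac}\rangle+c_1|\xi\rangle$, with $c_0,c_1$ unknown. We assume that $\int_0^\infty|\xi|^2dt=1$ and that $\xi$ is continuous on the control interval $[0,T]$. We put $w(t)=\int_t^\infty|\xi|^2ds$. The phase of $\xi$ can be absorbed into the controls $L$ and $b_k$ below, so we take $\xi\ge0$.

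The memory has a finite dimensional Hilbert space $\mathfrak H_S$, an initial unit vector $\eta$, and parameters $(I,L,H)$. Its output is divided among finitely many homodyne detectors $k\in\mathsf H$, with records $Y_k$, and photon counters $k\in\mathsf N$, with records $N_k$. Detector $k$ receives the output with complex amplitude $b_k$. A local oscillator of amplitude $\alpha_k$ is added in front of each counter.

A *strategy* is a choice of $\mathfrak H_S$, $\eta$, the detectors, and bounded processes $L,b_k,\alpha_k$ that are predictable with respect to the records and satisfy

$$
\|L(t)\|\le1,\qquad \sum_k|b_k(t)|^2=1 . \tag{1}
$$

Hamiltonian feedback is unrestricted, and may include unitary kicks and terms proportional to a photocurrent. In the frame that follows this control, $L$ is replaced by a unitary conjugate and $H$ vanishes. We therefore set $H=0$.

The generating filter of [1] is a qubit with coupling $\xi\sigma_-/\sqrt w$, placed in cascade before the memory. The cascade is driven by vacuum, so it obeys the usual linear stochastic Schrödinger equation [14]. Its unnormalized state has the form

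$$
|0\rangle\otimes(c_0\psi_0+c_1\psi_1)+c_1\sqrt w\,|1\rangle\otimes\psi_0 .
$$

Let $\Psi:\mathbb C^2\to\mathfrak H_S$ have columns $\psi_0,\psi_1$, and define

$$
A=L\Psi+\xi\Psi\sigma_-,\qquad A_k=b_kA+\alpha_k\Psi . \tag{2}
$$

Substitution gives $\Psi(0)=(\eta,0)$ and

$$
\begin{aligned}
d\Psi={}&-\big(\tfrac12L^*L\Psi+\xi L^*\Psi\sigma_-\big)dt+\sum_{\mathsf H}b_kA\,dY_k\\
&+\sum_{\mathsf N}\Big\{(A_k-\Psi)\,dN_k+\big(\tfrac12(1-|\alpha_k|^2)\Psi-\alpha_k^*b_kA\big)dt\Big\}.
\end{aligned} \tag{3}
$$

Under the reference measure $\mathbb Q$, the $Y_k$ are Wiener processes and the $N_k$ are Poisson processes of unit rate, all independent. Equation (3) is the single photon filter in linear form. Up to a common normalization, the four coupled quantities of [1] are

$$
\pi_t^{jk}(X)=\langle\psi_j,X\psi_k\rangle+jk\,w\,\langle\psi_0,X\psi_0\rangle,\qquad j,k\in\{0,1\}.
$$

Our objective is to maximize

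$$
\mathcal C_T=\mathbb E_{\mathbb Q}\sqrt{\det\Psi(T)^*\Psi(T)} . \tag{4}
$$

To interpret this, suppose that the pulse has ended, so $w(T)=0$. Then $\Psi(T)$ is the Kraus operator from the incoming qubit to the memory, and $\mathbb E_{\mathbb Q}\Psi^*\Psi=I$. If the incoming qubit is maximally entangled with a reference, $\mathcal C_T$ is the mean concurrence [15] between reference and memory.

Let $s_1,s_2$ be the singular values of $\Psi(T)$. The largest entanglement fidelity obtainable by a record-dependent recovery is $\mathbb E_{\mathbb Q}(s_1+s_2)^2/4$ [8], which equals $(1+\mathcal C_T)/2$. For pulses of infinite duration we use $\mathcal C_\infty=\limsup_{T\to\infty}\mathcal C_T$.

## III. Balance Equation

Put $\Sigma=\Psi^*\Psi$, $p=\Sigma_{00}$ and $X_k=b_k\Psi^*A+b_k^*A^*\Psi$. Itô's rule applied to (3) gives

$$
d\Sigma=\xi^2p\,|1\rangle\langle1|\,dt+\sum_{\mathsf H}X_k\,dY_k+\sum_{\mathsf N}(A_k^*A_k-\Sigma)(dN_k-dt). \tag{5}
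$$

The coefficients of (3) are bounded, so $p$ is a martingale. The measure $\mathbb P=p(T)\,\mathbb Q$ is the law of the records for vacuum input, and we write $\mathbb E$ for its expectation. Under $\mathbb P$ the process $p$ is almost surely bounded away from zero on $[0,T]$.

Define $\Gamma=\Sigma/p$, $m=\Gamma_{01}$, and

$$
e=\frac{\psi_0}{\sqrt p},\qquad x=\frac{\psi_1-m\psi_0}{\sqrt p},\qquad u=\|x\|,\qquad v=u^2 .
$$

Then $\|e\|=1$, $x\perp e$, and $v=\Gamma_{11}-|m|^2=\det\Gamma$. Since $\det\Sigma=0$ when $p=0$, we have

$$
\mathcal C_T=\mathbb E[u(T)] . \tag{6}
$$

Let $\lambda_k=(X_k)_{00}/p$ for $k\in\mathsf H$, and $\lambda_k=(A_k^*A_k)_{00}/p$ for $k\in\mathsf N$. By Girsanov's theorem, $W_k=Y_k-\int\lambda_k\,dt$ is a Wiener process under $\mathbb P$, and $N_k$ has intensity $\lambda_k$. Between clicks, (5) yields

$$
d\Gamma=\xi^2|1\rangle\langle1|\,dt+\sum_{\mathsf H}\Big(\frac{X_k}p-\lambda_k\Gamma\Big)dW_k-\sum_{\mathsf N}\Big(\frac{A_k^*A_k}p-\lambda_k\Gamma\Big)dt . \tag{7}
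$$

With $\chi=(-m,1)^{\mathsf T}$, we have $dv=\chi^*(d\Gamma)\chi-|dm|^2$ between clicks. Also $\Psi\chi=\sqrt p\,x$ and $A\chi=\sqrt p\,(Lx+\xi e)$.

For a homodyne detector, the coefficient of $dW_k$ in $dm$ is therefore

$$
z_k=b_k\big(\xi+\langle e,Lx\rangle\big)+b_k^*\langle e,L^*x\rangle . \tag{8}
$$

For a counter, define

$$
a_k=(b_kL+\alpha_k)e,\qquad d_k=b_k(Lx+\xi e)+\alpha_kx . \tag{9}
$$

Then $\lambda_k=\|a_k\|^2$, and the counter contributes $-(\|d_k\|^2-v\|a_k\|^2)\,dt$ to $dv$ between clicks.

Write $|z_k|$ for the length of the component of $d_k$ along $a_k$, and $\|a_k\|u_k$ for the length of the orthogonal component. If $a_k=0$, put $|z_k|=\|d_k\|$ and $u_k=u$. A click replaces $\Psi$ by $A_k$, and hence $u$ by $u_k$.

Collecting terms, we obtain $v(0)=0$ and

$$
dv=\Big(\xi^2-\sum_k|z_k|^2\Big)dt+dM+\sum_{\mathsf N}(u_k^2-v)\big(dN_k-\|a_k\|^2dt\big), \tag{10}
$$

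where $M$ is a continuous local martingale. Thus the pulse supplies $v$ at rate $\xi^2$, and detector $k$ removes it at rate $|z_k|^2$. The other terms are fluctuations.

## IV. Homodyne Feedback

In this section there are no counters. For $\Delta>0$, let $\rho_\Delta$ solve

$$
\dot\rho=\max_{0\le g\le\Delta}\big(g\xi-\tfrac12g^2\rho\big),\qquad\rho(0)=0 . \tag{11}
$$

The right side is Lipschitz in $\rho$. The maximum is attained at $g=\min(\Delta,\xi/\rho)$, with $g=\Delta$ when $\rho=0$. This is the known passive schedule for maximal rate $\Delta^2$ [6], [7]. It satisfies

$$
\frac{d}{dt}\rho^2=\Phi(t,\rho^2),\qquad \Phi(t,v)=\xi^2-(\xi-\Delta\sqrt v)_+^2 .
$$

The function $\Phi$ is nondecreasing and concave in $v$.

Suppose that a strategy satisfies

$$
\sum_k|z_k|^2\ge(\xi-\Delta u)_+^2 . \tag{12}
$$

By (10), $M\ge-1$, so $M$ is a supermartingale. Jensen's inequality then gives

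$$
\mathbb Ev(t)\le y(t):=\int_0^t\Phi(s,\mathbb Ev(s))\,ds .
$$

Let $\tilde\rho$ solve (11) from a positive initial value. By monotonicity of $\Phi$, there is no first time at which $y=\tilde\rho^2$. Letting the initial value tend to zero gives $\mathbb Ev(T)\le\rho_\Delta(T)^2$. By (6), $\mathcal C_T\le\rho_\Delta(T)$.

By (1) and (8), condition (12) always holds with $\Delta=2$. It holds with $\Delta=1$ in two cases.

- If $L^2=0$, then $LL^*$ and $L^*L$ have orthogonal ranges, so $\|b_kL+b_k^*L^*\|\le|b_k|$. This case includes a two-level atom attached to any finite ancilla.
- If $\sum_kb_k^2=0$, as in heterodyne detection, then the cross terms cancel and $\sum_k|z_k|^2=|\xi+\langle e,Lx\rangle|^2+|\langle e,L^*x\rangle|^2$.

Both bounds are attained by a qubit with $\eta=|0\rangle$, using the maximizer $g$ of (11). For $\Delta=1$, take $L=-g\sigma_-$. Then (3) gives $\psi_0=|0\rangle$ and $\langle1|\psi_1\rangle=\rho_1$.

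For $\Delta=2$, take one homodyne detector with $b=1$, and put

$$
\theta=-\tfrac12\int_0^t g\,dY,\qquad e=(\cos\theta,\sin\theta),\qquad e'=(-\sin\theta,\cos\theta).
$$

Choose $L=-\frac g2(|e\rangle\langle e'|+|e'\rangle\langle e|)$. Itô's rule shows that $\psi_0=e$ and

$$
d\langle e',\psi_1\rangle=\big(g\xi-\tfrac12g^2\langle e',\psi_1\rangle\big)dt .
$$

Hence $u=\rho_2$. We have proved the following.

**Theorem 1.** *Among the strategies of Section II that use no counters, the maximum of $\mathcal C_T$ is $\rho_2(T)$. If in addition $L^2=0$, or $\sum_kb_k^2=0$, the maximum is $\rho_1(T)$.*

*Remark.* If the output is not measured, the state of reference and memory is the average of the states conditioned on a heterodyne record. By convexity its concurrence is at most $\rho_1(T)$, and the passive absorber attains this value. So under (1), no open-loop memory, even an active or nonlinear one, stores more concurrence than the passive absorber.

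## V. Optimal Feedback

When $u=0$, every homodyne detector has $|z_k|=|b_k|\xi$, and loss is unavoidable. A counter has $z_k=0$ whenever $a_k$ is nonzero and orthogonal to $d_k$. It can therefore avoid the loss in (10), at the price of fluctuations in $v$. We now find the best trade between the two.

Let $\mathcal V$ be the class of concave functions $V:[0,\infty)\to[0,\infty)$ for which $f(u)=V(u^2)$ is nondecreasing, convex and 1-Lipschitz. Concavity of $V$ and convexity of $f$ order the one-sided derivatives in opposite ways, so $V$ is $C^1$ on $(0,\infty)$. The class is closed under pointwise limits. For $\delta>0$, the shift $V(\cdot+\delta)$ lies in $\mathcal V$ and is $C^1$ on $[0,\infty)$.

### A. The cost of detection

Fix $V\in\mathcal V$ of class $C^1$ on $[0,\infty)$, and fix $v=u^2$. Put $q=V'(v)$ and

$$
B(y)=V(v)+q(y^2-v)-V(y^2)\ge0 .
$$

Let $\beta(y)=\sqrt{B(y)}$ for $y\ge u$, and $\beta(y)=0$ for $y\le u$. We claim that $\beta$ is nondecreasing and that

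$$
|\beta(y)-\beta(y')|\le\sqrt q\,|y-y'|,\qquad \beta(sy)\le s\beta(y)\quad(0\le s\le1,\ y\ge0). \tag{13}
$$

If $q=0$ then $\beta=0$, so assume $q>0$. On $[u,\infty)$ we have $B'(y)=2y\,(q-V'(y^2))\ge0$ and $B'(u)=0$. Since also $B'(y)=2qy-f'(y)$, convexity of $f$ gives

$$
B'(y')\ge B'(y)-2q(y-y'),\qquad u\le y'\le y .
$$

Taking $y'=u$ shows that $y-B'(y)/(2q)\ge u$. Integrating from that point to $y$ gives $B(y)\ge B'(y)^2/(4q)$, which is the Lipschitz bound. The second part of (13) holds because $\beta^2$ is a convex function of $y^2$ that vanishes at zero.

Define the cost

$$
\Lambda=q\sum_k|z_k|^2+\sum_{\mathsf N}\|a_k\|^2B(u_k). \tag{14}
$$

Let $\ell$ and $\ell'$ be the lengths of the components of $Le$ and $L^*e$ orthogonal to $e$. Both are at most 1. Moreover $|\langle e,Lx\rangle|\le\ell'u$ and $|\langle e,L^*x\rangle|\le\ell u$.

Consider a counter. Define $\theta\in[0,\pi/2]$ by $|\langle e,a_k\rangle|=\|a_k\|\cos\theta$, with $\theta=0$ if $a_k=0$. By (9), two quantities do not depend on the local oscillator:

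$$
\|a_k\|\sin\theta=|b_k|\ell,\qquad \langle e,d_k\rangle=b_k\big(\xi+\langle e,Lx\rangle\big).
$$

Splitting $d_k$ along and orthogonal to $a_k$, we obtain

$$
|b_k|(\xi-\ell'u)\le|z_k|\cos\theta+|b_k|\,\ell\,u_k . \tag{15}
$$

Let $s>0$ with $s\ge\ell$. Using (15), both parts of (13), and the Cauchy–Schwarz inequality,

$$
\begin{aligned}
|b_k|\,s\,\beta\Big(\frac{\xi-\ell'u}s\Big)&\le\sqrt q\,|z_k|\cos\theta+\|a_k\|\beta(u_k)\sin\theta\\
&\le\big(q|z_k|^2+\|a_k\|^2B(u_k)\big)^{1/2}.
\end{aligned}
$$

For a homodyne detector, (8) gives (15) with $\theta=0$ and $u_k=u$. Since $\beta(u)=0$, the same left side is then at most $\sqrt q\,|z_k|$. Squaring and summing over all detectors, we conclude that

$$
\Lambda\ge s^2\,\beta\Big(\frac{\xi-\ell'u}s\Big)^2\qquad(s\ge\ell,\ s>0). \tag{16}
$$

### B. An upper bound

Let $j(t,v)\ge0$ be nonincreasing in $v$. Suppose that $V$ is $C^1$ on $[0,T]\times(0,\infty)$, that $V(t,\cdot)\in\mathcal V$ for each $t$, and that

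$$
\partial_tV+(\xi^2-j)\,\partial_vV+V(t,v+j)-V(t,v)=0,\qquad V(T,v)\ge\sqrt v . \tag{17}
$$

For $\delta>0$, form $q$, $B$ and $\Lambda$ from $V^\delta(t,\cdot)=V(t,\cdot+\delta)$. Suppose that a strategy satisfies, for every $\delta>0$,

$$
\Lambda\ge B\big(\sqrt{v+j(t,v)}\big). \tag{18}
$$

We show that then

$$
\mathcal C_T\le V(0,0). \tag{19}
$$

By (10) and Itô's rule, the drift of $V^\delta(t,v(t))$ is at most $\partial_tV^\delta+q\xi^2-\Lambda$. To justify this for a $C^1$ function, smooth $V^\delta$ in $v$, discard the nonpositive second derivative term, and remove the smoothing. All remaining terms involve only $V^\delta$ and its first derivatives, which converge locally uniformly.

Equation (17) at the point $v+\delta$ gives

$$
\partial_tV^\delta+q\xi^2=B\big(\sqrt{v+j(t,v+\delta)}\big)\le B\big(\sqrt{v+j(t,v)}\big)\le\Lambda .
$$

So $V^\delta(t,v(t))$ is a nonnegative local supermartingale, and hence a supermartingale. Therefore $\mathbb Eu(T)\le V(0,\delta)$. Letting $\delta\to0$ proves (19).

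Now choose $j=(\xi^2-2\xi\sqrt v)_+$. Taking $s=1$ in (16) gives $\Lambda\ge\beta(\xi-u)^2$, which is exactly (18). Thus (18) holds for every strategy.

To solve (17) with this $j$, let $N$ be a Poisson process of unit rate, and define $U$ by

$$
dU=\mu(t,U)\,dt+(\xi-2U)_+\,dN,\qquad \mu(t,U)=\frac{\xi^2}{\max(\xi,2U)}, \tag{20}
$$

with $\mu=0$ when $\xi=0$. Both coefficients are bounded, continuous, and Lipschitz in $U$. The process $U^2$ grows at rate $\xi^2-j$ between clicks and jumps by $j$ at a click.

The Appendix shows that $V(t,v)=\mathbb E[U(T)\mid U(t)=\sqrt v]$ satisfies (17) and the conditions preceding it. Consequently every strategy has $\mathcal C_T\le\mathbb EU(T)$, where $U(0)=0$.

### C. A strategy that attains the bound

Take a qubit with $\eta=|0\rangle$, one counter with $b=1$ and $\alpha=0$, and $L=\omega^*\sigma_x$ with $|\omega|=1$. Equation (3) becomes

$$
d\Psi=-\xi L^*\Psi\sigma_-\,dt+(A-\Psi)\,dN .
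$$

The vector $\psi_0$ is always $|0\rangle$ or $|1\rangle$ up to a phase, so $\mathbb P=\mathbb Q$. Substitution shows that

$$
\psi_1=R\,\sigma_x\psi_0,\qquad R(t)=\int_0^t\omega\,\xi\,(dN-ds),\qquad u=|R| . \tag{21}
$$

Compute $U$ from the record by (20), with $U(0)=0$, and use the feedback law

$$
\omega=-e^{i(\vartheta+\varphi)},\qquad
\varphi=\begin{cases}0,&2U\le\xi,\\ \arccos\big(\xi/(2U)\big),&2U>\xi.\end{cases} \tag{22}
$$

Here $\vartheta(0)=0$. Between clicks, $\dot\vartheta=\xi\sin\varphi/U$, taken to be zero when $\varphi=0$; this rate is at most 2. At a click, $\vartheta$ is reset to an argument of $Ue^{i\vartheta}+\omega\xi$.

Since $\mu=\xi\cos\varphi$, the derivative of $Ue^{i\vartheta}$ between clicks is $-\omega\xi$. At a click, $|U-\xi e^{i\varphi}|^2=U^2+j$. Hence $R=Ue^{i\vartheta}$ and $u=U$. The controller pushes $R$ outward until $|R|\ge\xi/2$. In that region it chooses the phase so that a click rotates $R$ without changing its length.

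Finally we estimate the error when $\xi^2\le\varepsilon$. We have

$$
U(T)^2=1-w(T)+\int_0^Tj\,(dN-dt).
$$

Where $j>0$ we have $\mu=\xi$, so $j^2\le\sqrt\varepsilon\,(\sqrt\varepsilon-2U)_+^2\,\mu$. Since $U$ is nondecreasing,

$$
\operatorname{Var}U(T)^2=\mathbb E\int_0^Tj^2dt\le\sqrt\varepsilon\int_0^\infty(\sqrt\varepsilon-2y)_+^2\,dy=\frac{\varepsilon^2}6 .
$$

Also $1-U=\frac12(1-U^2)+\frac12(1-U)^2$ and $(1-U)^2\le(1-U^2)^2$. Taking expectations completes the proof of our main result.

**Theorem 2.** *Let $\xi$ be continuous on $[0,T]$. Over all strategies of Section II,*

$$
\max\mathcal C_T=\mathbb EU(T)=\max_{|\omega|=1}\mathbb E\left|\int_0^T\omega\,\xi\,(dN-dt)\right|, \tag{23}
$$

*where $U$ solves (20) from zero and $\omega$ is predictable. The maximum is attained by a qubit and one counter, with $L=\omega^*\sigma_x$ and the law (22). If $\xi^2\le\varepsilon$ and $w(T)=0$, this strategy satisfies*

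$$
1-\mathcal C_T\le\varepsilon^2/12 .
$$

*The same bound holds for $\mathcal C_\infty$ if $\xi$ is continuous on $[0,\infty)$ and $\xi^2\le\varepsilon$.*

## VI. Example

Let the memory be the two-level atom of [1], with tunable coupling and arbitrary Hamiltonian feedback. Thus $\mathfrak H_S=\mathbb C^2$, and $L$ is unitarily equivalent to $g\sigma_-$ with $0\le g\le1$. We take the wavepacket produced by spontaneous emission,

$$
\xi(t)=\sqrt r\,e^{-rt/2},\qquad w(t)=e^{-rt},\qquad r=\gamma/\kappa .
$$

Prepare the atom in its *excited* state $|1\rangle$, set $L=\sigma_-$, and count the output directly. By (3), $\psi_0=|1\rangle$ and $\psi_1=0$ until the first click. Under $\mathbb P$, its time $\tau$ is exponential with unit rate.

The click produces $\psi_0=|0\rangle$ and $\psi_1=\xi(\tau)|1\rangle$. This is precisely the amplitude that a passive absorber needs in order to cancel the reflection. After the click, flip the atomic phase and use

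$$
L=-\frac\xi u\,\sigma_-,\qquad u(t)^2=\xi(\tau)^2+\int_\tau^t\xi^2ds .
$$

This is admissible because $\xi$ decreases. Equation (3) gives $x=u|1\rangle$ and $A=0$, so there are no further clicks. The atom ends in its excited state exactly when a photon was sent, and

$$
\mathcal C_\infty=\int_0^\infty e^{-t}\sqrt{\xi^2+w}\;dt=\frac{2\sqrt{1+r}}{2+r}. \tag{24}
$$

To show that no strategy for the atom does better, we apply Section V-B with $j=(\xi^2-v)_+$. Put $\nu=r/(2+2r)$ and

$$
V(t,v)=\begin{cases}\dfrac{\sqrt{(1+r)w}}{2+r}\Big[2+r\,(v/\xi^2)^{1-\nu}\Big],&v\le\xi^2,\\[2mm]\sqrt{v+w},&v\ge\xi^2.\end{cases}
$$

Differentiation verifies the equation in (17) on both pieces. The values and the first two $v$-derivatives agree at $v=\xi^2$, and both pieces are concave.

The derivative of $u\mapsto V(t,u^2)$ is proportional to $u^{1-2\nu}$ on the first piece and equals $u/\sqrt{u^2+w}$ on the second. It increases and stays below 1. Hence $V(t,\cdot)\in\mathcal V$. Also $V(t,u^2)-u$ decreases to zero, so $V\ge\sqrt v$.

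It remains to check (18), which now reads $\Lambda\ge\beta(\xi)^2$. Let $f(u)=V(t,u^2+\delta)$. On each piece, $f'$ is a positive multiple of $u(u^2+c)^{-n}$, with $c>0$ and $n\in\{\nu,\frac12\}$. The second derivative of this expression is

$$
-2nu\,\big[(1-2n)u^2+3c\big](u^2+c)^{-n-2}\le0 .
$$

Since $f'$ is $C^1$, it is concave. Therefore

$$
\frac{B(y)}{(y-u)^2}=q-\int_0^1\frac{f'(u+a(y-u))-f'(u)}{y-u}\,da
$$

is nondecreasing in $y>u$. For $u<\xi$ and $0<s\le1$, it follows that

$$
s\,\beta\Big(u+\frac{\xi-u}s\Big)\ge\beta(\xi). \tag{25}
$$

In a basis where $L=g\sigma_-$, we have $\ell=g|e_1|^2$ and $\ell'=g|e_0|^2$. Thus $\ell+\ell'\le1$. Let $u<\xi$, since otherwise there is nothing to prove. If $\ell>0$, then (16) with $s=\ell$ and (25) give $\Lambda\ge\beta(\xi)^2$. If $\ell=0$, then (16), (13) and (25) give $\sqrt\Lambda\ge\beta(\xi)-s\sqrt q\,u$, and we let $s\to0$. So (19) holds for every $T$, and $V(0,0)$ equals (24).

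**Theorem 3.** *For the two-level atom without ancilla and the exponentially decaying wavepacket, the maximum of $\mathcal C_\infty$ over all detectors and feedback laws of Section II is*

$$
\sqrt{1-\Big(\frac{\gamma}{2\kappa+\gamma}\Big)^2}.
$$

*It is attained by starting in the excited state and switching to impedance matching at the first click.*

We can compare this with the other optima for the same wavepacket. For $\Delta=1$, the solution of (11) meets $\xi$ when $e^{-(1-r)t/2}=(1+r)/2$, and there is no loss afterwards. Hence

$$
\rho_1(\infty)=C_{\rm p}(r):=\sqrt{1+r}\,\Big(\frac{1+r}2\Big)^{r/(1-r)},
$$

with the limiting value at $r=1$, in agreement with [7]. Rescaling time gives $\rho_2(\infty)=C_{\rm p}(r/4)$.

For the process (20), $j$ vanishes after the first click or after $t_*=\frac2r\ln(1+\frac r4)$, whichever comes first. Thus $Z=U(\infty)^2-1$ has mean zero and is uniformly $O(r)$. As $r\to0$,

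$$
\mathbb EZ^2=\int_0^{t_*}e^{-t}\Big(\xi^2-2\xi\int_0^t\xi\,ds\Big)^2dt\sim r^2\int_0^{1/2}e^{-t}(1-2t)^2dt=(5-8e^{-1/2})\,r^2 .
$$

Taylor expansion gives $1-\mathbb E\sqrt{1+Z}=\mathbb EZ^2/8+O(r^3)$. The results are collected below, with the memories and detectors of Section II understood.

| Memory | Detectors | Optimal $\mathcal C_\infty$ | $1-\mathcal C_\infty$ as $r\to0$ |
|---|---|---|---|
| any | heterodyne | $C_{\rm p}(r)$ | $(\ln2-\frac12)\,r$ |
| atom, any ancilla | homodyne | $C_{\rm p}(r)$ | $(\ln2-\frac12)\,r$ |
| any | homodyne | $C_{\rm p}(r/4)$ | $\frac14(\ln2-\frac12)\,r$ |
| atom, no ancilla | any | $2\sqrt{1+r}/(2+r)$ | $r^2/8$ |
| any | any | $\mathbb EU(\infty)$ | $(\frac58-e^{-1/2})\,r^2$ |

At $r=0.1$, counting reduces $1-\mathcal C_\infty$ for the atom from $1.9\times10^{-2}$ to $1.1\times10^{-3}$.

## VII. Discussion and Conclusion

We have solved the one-pass storage problem for the single photon filter with $S=I$ and a norm bound on the coupling. The coupled filter equations enter the objective through one determinant, which obeys the balance equation (10) in every dimension. Homodyne detection always drains this quantity while the memory is nearly empty. Counting need not, because a memory that emits light of its own hides the origin of each click. The remaining error comes from fluctuations and is of second order in the peak photon flux.

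The upper bounds on fidelity also hold for inefficient detectors, since lost light can be assigned to detectors that the controller ignores. Attainment uses unit efficiency and zero delay, and we have not determined the optimum without these assumptions. The exact optimum for the atom with counting and a general wavepacket is also left open.

## Appendix

Let $f(t,u)=\mathbb E[U(T)\mid U(t)=u]$ for the process (20), and let $V(t,v)=f(t,\sqrt v)$. We prove the properties used in Section V-B.

We first show that $V(t,\cdot)\in\mathcal V$. Fix $0<h\le\frac14$. Let $\zeta$ equal $1-h$ with probability $h$, and $-h$ otherwise. For $a\ge0$, $K\in\mathcal V$ and $F(u)=K(u^2)$, define

$$
\mathcal T_aF(u)=\max_{|\omega|=1}\mathbb EF(|u+\omega a\zeta|)=\max_{y^2\le u^2}\mathbb EK(u^2+2a\zeta y+a^2\zeta^2).
$$

The first expression is even, convex and 1-Lipschitz in $u\in\mathbb R$, and hence nondecreasing for $u\ge0$. The second maximizes a jointly concave function of $(u^2,y)$ under a convex constraint, so it is concave in $u^2$. Thus $\mathcal T_a$ preserves the class.

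The mean of the argument of $K$ does not depend on $y$, and its two values coincide at $y=-a(1-2h)/2$. By Jensen's inequality and concavity in $y$, a maximizer is

$$
y=-\min\big(u,\ a(1-2h)/2\big),
$$

whatever $K$ may be. If $u\ge a(1-2h)/2$, this choice sends $u$ to $\sqrt{u^2+a^2h(1-h)}$. Otherwise it sends $u$ to $u+ah$ when $\zeta=-h$, and to $a(1-h)-u$ when $\zeta=1-h$.

Take $h=(T-t)/n$, $t_i=t+ih$ and $a_i=\xi(t_i)$. Let $\hat u_i$ be the resulting Markov chain, started at $u$ and driven by independent copies $\zeta_i$. Applying $\mathcal T_{a_0}\cdots\mathcal T_{a_{n-1}}$ to $F(u)=u$ gives $\mathbb E\hat u_n$. Uniformly in $\hat u_i\ge0$,

$$
\hat u_{i+1}-\hat u_i=\begin{cases}h\,\mu(t_i,\hat u_i)+O(h^2),&\zeta_i=-h,\\(a_i-2\hat u_i)_++O(h),&\zeta_i=1-h.\end{cases}
$$

The variables $\zeta_i+h$ can be coupled to the increments of $N$ so that they all agree outside an event of probability $O(h)$. Since the coefficients of (20) are continuous and Lipschitz in $U$, Gronwall's inequality between successive clicks gives $\hat u_n\to U(T)$ in probability. The bound $\mathbb E\hat u_n^2\le u^2+h\sum_ia_i^2$ gives convergence of the means. Hence $V(t,\cdot)\in\mathcal V$.

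We next prove regularity. The Markov property and the Lipschitz bound in $u$ give

$$
|f(t+h,u)-f(t,u)|\le2h\max_{[0,T]}\xi .
$$

So $f$ is jointly continuous. Each $f(t,\cdot)$ is convex and differentiable on $(0,\infty)$, and therefore $\partial_uf$ is jointly continuous there.

For $u>0$, condition on the number of clicks in $[t,t+h]$ in the identity $f(t,u)=\mathbb Ef(t+h,U(t+h))$. This gives

$$
f(t,u)-f(t+h,u)=h\Big[\mu\,\partial_uf+f\big(t,u+(\xi-2u)_+\big)-f(t,u)\Big]+o(h).
$$

The right derivative of $f$ in $t$ therefore exists and is continuous, so $f$ is $C^1$ on $[0,T]\times(0,\infty)$. In the variable $v=u^2$ this is the equation in (17), and $V(T,v)=\sqrt v$.
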